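# The Lattices of Consistent Extensions of λ-Theories, with an Application to Knowledge of Opaque Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterise the lattices that occur as the set of all consistent extensions of an equational theory of the pure untyped λ-calculus. They are exactly the algebraic lattices with at most countably many compact elements. In particular, every finite lattice occurs, and for each $n\geq 1$ some theory has exactly $n$ consistent extensions, itself included. We obtain the theories from a model in which every type of a program comes with a justification and certain closed pure terms behave as black boxes. Over these theories, each equation is either inconsistent or equivalent to finitely many identities between black boxes. The theories are not recursively enumerable, and this is unavoidable. We apply the result to those models of Genco's logic of knowledge and justifications in which program identity is a consistent λ-theory.

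**Keywords:** λ-calculus, lattice of λ-theories, coherence spaces, justifications, opacity, epistemic logic.

## 1 Introduction

Someone who knows everything about a town, except whether the baker and the night watchman are the same man, seems to have just one thing left to learn. It is far from evident that ignorance about programs can be so well contained. Two programs of uncertain identity can be copied, applied to each other and built into further programs, and each of these raises new questions of identity. Some of the new questions might be settled by the original one, some might settle it, and some might be independent of it.

The issue arises naturally in the logic that Genco [1] proposes for reasoning about computational trust. The terms of that logic include those of the pure λ-calculus, and identity varies from one epistemic state to another. Opaque programs are represented by variables, so that the calculus need not be extended, and an agent's knowledge about computation is given by a set of hypotheses. The metatheory of the resulting account is left there for future work. A basic question for it is what an agent who knows a theory $T$ of program identity can still come to know. If identity respects application, the answer is the ordered set $\mathrm{Ext}(T)$ of all consistent λ-theories containing $T$.

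Our aim is to determine which lattices have this form. We prove that a lattice is isomorphic to some $\mathrm{Ext}(T)$ if, and only if, it is algebraic and has at most countably many compact elements. The theories are in the pure calculus, with no constants. To our knowledge, the finite sets $\mathrm{Ext}(T)$ described in the literature are all Boolean lattices with the top removed [2], and these are lattices only when they have one element. We discuss earlier work in Section 5.1.

The difficulty lies in the word *all*. To find a copy of a lattice somewhere among the λ-theories, one has to control the consequences of some chosen equations. Here we must account for every equation, including equations between programs that enumerate all programs and so have access to all the black boxes at once. Nor can unwanted equations be refuted at will, since some equations that are not β-provable are consistent with every consistent theory [3].

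We take from justification logic the habit of recording, next to each assertion, a term that justifies it. The meaning of a program will be a set of entries $t:\alpha$, where $\alpha$ is a type and $t$ is a λ-term recording how the type was obtained. Black boxes have the same type and differ only in their justifications. A justification can also fail, and then its entry disappears. This will allow us to turn any difference between two meanings into a contradiction, unless it is just a difference between the black boxes that they mention.

**Structure of the Article.** In Section 2 we introduce the language, the calculus of justifications and the semantics. In Section 3 we show that pure terms can serve as opaque programs. In Section 4 we prove the characterisation. In Section 5 we review related work and return to the knowledge of agents. Two routine proofs are given in the Appendix.

## 2 A Semantics with Justifications

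Throughout Sections 2 and 3, and until Theorem 1, we fix a countable group $G$ acting on a non-empty countable set $A$. We assume that $G$ is *locally finite*, that is, its finitely generated subgroups are finite. The elements of $A$ will index the black boxes, and those of $G$ will be the operations available on them. We write $\mathrm{Con}(A)$ for the lattice of $G$-invariant equivalence relations on $A$. Finite sets count as countable.

### 2.1 The Language

A *program* is a closed term of the pure λ-calculus [4]. We put $I=\lambda x.x$, $\omega=\lambda x.xx$ and $\Omega=\omega\omega$.

**Definition 1 (λ-theory).** A *λ-theory* $T$ is an equivalence relation $=_T$ on programs that contains β-conversion and is such that $M=_TN$ implies $FM=_TFN$ for every program $F$. It is *consistent* if it does not identify all programs. We write $T+(M=N)$ for the least λ-theory containing $T$ and $(M,N)$, and $\mathrm{Ext}(T)$ for the set of consistent λ-theories containing $T$, ordered by inclusion.

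This is the usual notion, restricted to closed terms. Indeed, an equational proof from closed axioms is a chain of β-conversions and replacements of $C[M]$ by $C[N]$. If its ends are closed, we can substitute $I$ for all free variables in it, and $C[M]$ converts to $(\lambda x.C[x])M$.

Our types form a coherence space [5] with one self-referential element, in the manner of Park [6]. Given a reflexive and symmetric relation $\sim$ of *compatibility*, a *clique* is a set of pairwise compatible elements.

**Definition 2 (Types).** Let $D_0=\{o,p\}$, with $o\not\sim p$. The set $D_{n+1}$ consists of $o$ and the expressions $\Gamma\to\beta$, where $\Gamma$ is a finite clique of $D_n$ and $\beta\in D_n$. The expression $\{p\}\to o$ is identified with $p$. The type $o$ is compatible only with itself, and $(\Gamma\to\beta)\sim(\Gamma'\to\beta')$ means:

> if $\Gamma\cup\Gamma'$ is a clique, then $\beta\sim\beta'$, and if moreover $\beta=\beta'$, then $\Gamma=\Gamma'$.

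By induction, $D_n\subseteq D_{n+1}$ and the two compatibility relations agree on $D_n$. The *types* are the elements of $\bigcup_nD_n$.

There are countably many types, and we fix a linear order on them. We put $\nu_0=o$ and $\nu_{n+1}=\emptyset\to\nu_n$. By induction, the types $\nu_n$ are pairwise incompatible.

### 2.2 The Calculus

We reserve variables $z_0,z_1,\dots$, which do not occur in pure λ-terms. For every variable $x$, reserved or not, and every type $\alpha$, we take a *justification variable* $x^\alpha$.

A *justification* is a λ-term built from justification variables and the constants below, in which every abstraction binds at least one occurrence. Justifications are untyped: the superscripts only distinguish variables. We write $\mathrm{FV}(t)$ for the set of free variables of $t$. Reduction $\mapsto$ is generated, in arbitrary contexts, by β and the rules below. We use three notions.

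- A justification is *null* if it reduces to one containing the constant $\mathsf 0$.
- We write $t\simeq t'$ if $t$ and $t'$ differ at most in the subscripts of occurrences of the constants $\mathsf c_a$.
- We call $t$ and $t'$ *similar*, written $t\approx t'$, if they have reducts $s$ and $s'$ with $s\simeq s'$.

**Definition 3 (Constants and rules).** Constants are introduced in stages. A justification is *of stage $n$* if all its constants have been introduced by stage $n$.

At stage $0$ we introduce $\mathsf 0$, a constant $\mathsf c_a$ for each $a\in A$, and a constant $\hat g$ for each $g\in G$, with the rules
$$\hat g\,\mathsf c_a\mapsto\mathsf c_{ga}.$$

At stage $n+1$ we introduce constants $\mathsf e^n_0,\mathsf e^n_1,\dots$ with no rules. We also introduce a constant $\mathsf d^n_{v,w}$ for all closed justifications $v,w$ of stage $n$ such that $v$ is not null and $v\not\approx w$. Its rules apply to closed justifications $t$ of stage $n$:
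$$\mathsf d^n_{v,w}\,t\mapsto I\quad\text{if }t\approx v,\qquad\qquad \mathsf d^n_{v,w}\,t\mapsto\mathsf 0\quad\text{if }t\approx w.$$

All constants are atomic, so nothing counts as occurring in the subscripts $v,w$. The definition is not circular, because the reductions of a justification of stage $n$ involve only the constants and rules available at stage $n$.

**Lemma 1.**

1. *Reduction preserves free variables and is closed under substitution. If $t\simeq t'$, then $t$ and $t'$ have redexes at the same positions, and contracting corresponding redexes preserves $\simeq$.*
2. *Reduction is confluent.*
3. *Similarity is an equivalence relation containing conversion. Similar justifications have the same free variables, and one is null only if the other is.*
4. *If $t$ is null, so are its substitution instances and all justifications containing it.*

*Proof.* By induction on stages. See the Appendix. ∎

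From now on, equality of justifications means convertibility. The next lemma says that sufficiently late constants behave as variables.

**Lemma 2.** *Let $t,t'$ be of stage $n$, and let $\sigma$ replace their free variables by pairwise distinct constants $\mathsf e^n_i$. If $t$ is not null, neither is $t\sigma$. If $t\sigma\approx t'\sigma$, then $t\approx t'$.*

*Proof.* A constant $\mathsf d^m_{v,w}$ occurring in $t$ has $m<n$, so its rules do not apply to arguments containing any $\mathsf e^n_i$. Hence $\sigma$ creates no redexes in $t$ or in its reducts, and the reducts of $t\sigma$ are exactly the terms $s\sigma$ with $s$ a reduct of $t$. The same holds for $t'$. Finally, $s\sigma$ contains $\mathsf 0$ only if $s$ does, and $s\sigma\simeq s'\sigma$ implies $s\simeq s'$. ∎

Call a map $\pi:A^m\to A$ *elementary* if it is constant, or if $\pi(\vec a)=ga_i$ for fixed $g\in G$ and $i\leq m$.

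**Lemma 3.** *Let the free variables of $t$ be among $x_1^o,\dots,x_m^o$, and let $t(\vec a)$ result from replacing each $x_i^o$ by $\mathsf c_{a_i}$. Suppose that $t(\vec a)=\mathsf c_{a'}$ for some $\vec a$ and $a'$. Then there is an elementary $\pi$ such that $t(\vec b)=\mathsf c_{\pi(\vec b)}$ for all $\vec b\in A^m$.*

*Proof.* By confluence, $t(\vec a)$ reduces to $\mathsf c_{a'}$. By Lemma 1(1), the same sequence of positions can be contracted in every $t(\vec b)$. At each step, the subscript of each occurrence of a constant $\mathsf c$ is an elementary function of $\vec b$. This is true at the start, and a step can only copy occurrences, delete them, or multiply a subscript by a fixed element of $G$. ∎

### 2.3 The Semantics

A set of justification variables is *coherent* if, whenever it contains $x^\alpha$ and $x^{\alpha'}$, we have $\alpha\sim\alpha'$. A justification $t$ is *admissible* if it is not null and $\mathrm{FV}(t)$ is coherent.

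**Definition 4 (Meaning).** A *meaning* is a set $f$ of *entries* $t:\alpha$, with $t$ admissible and $\alpha$ a type, that satisfies the following condition.

> (D) If $t:\alpha$ and $t':\alpha'$ belong to $f$ and $\mathrm{FV}(t)\cup\mathrm{FV}(t')$ is coherent, then $\alpha\sim\alpha'$, and if moreover $\alpha=\alpha'$, then $t=t'$.

A meaning *depends on* $x$ if some $x^\alpha$ is free in one of its entries. It is *closed* if it depends on no variable.

We will often use two consequences of (D). A closed meaning has at most one entry of each type. A meaning with an entry $t:o$, where $t$ is closed, has no other entry.

Let $\mathsf d$ abbreviate $\mathsf d^0_{\Omega,\mathsf 0}$. This constant exists because $\Omega$ is not null, and $\mathsf d\,\Omega=I$.

**Definition 5 (Operations on meanings).**

- *Variables.* We put $\underline x=\{x^\alpha:\alpha\mid\alpha\text{ a type}\}$.
- *Substitution.* An *assignment* $\rho$ gives a meaning to each variable. A *$\rho$-instance* of $t$ is a term $t\sigma$ such that $\sigma(x^\alpha):\alpha$ belongs to $\rho(x)$ for each $x^\alpha\in\mathrm{FV}(t)$. We put
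$$f\rho=\{t\sigma:\beta\mid t:\beta\in f\text{ and }t\sigma\text{ is an admissible }\rho\text{-instance of }t\}.$$
In the notation $[h_1/x_1,h_2/x_2,\dots]$, every variable $y$ that is not mentioned is assigned $\underline y$.
- *Abstraction.* The set $\Lambda x.f$ has, for each $t:\beta\in f$, the entry
$$\lambda x^{\alpha_1}\dots x^{\alpha_k}.t\;:\;\{\alpha_1,\dots,\alpha_k\}\to\beta,$$
where $\alpha_1<\dots<\alpha_k$ are all the types $\alpha$ with $x^\alpha\in\mathrm{FV}(t)$. We allow $k=0$.
- *Application.* We put $f\cdot h=\mathrm{Ap}[f/x,h/y]$, where $\mathrm{Ap}$ consists of all entries of the two forms
$$x^{\Gamma\to\beta}\,y^{\alpha_1}\cdots y^{\alpha_k}:\beta\qquad\text{and}\qquad\mathsf d\,x^o\,(\mathsf d\,y^{\nu_n}\,z_n^\beta):\beta.$$
Here $\Gamma=\{\alpha_1<\dots<\alpha_k\}$ is a finite clique, $\beta$ is a type and $n\geq0$.

Entries of the first form express the application rule of justification logic. Those of the second form will give pure terms access to the reserved variables.

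**Lemma 4.**

1. *The sets $\underline x$ and $\mathrm{Ap}$ are meanings. If $f$ is a meaning, so are $f\rho$ and $\Lambda x.f$.*
2. *We have $\underline x\rho=\rho(x)$ and $(f\rho)\rho'=f(\rho\rho')$, where $(\rho\rho')(x)=\rho(x)\rho'$.*
3. *If $\rho(x)=\underline x$ and no $\rho(y)$ with $y\neq x$ depends on $x$, then $(\Lambda x.f)\rho=\Lambda x.(f\rho)$.*
4. *We have $(\Lambda x.f)\cdot h=f[h/x]$.*

*Proof.* See the Appendix. ∎

**Definition 6 (Interpretation).** For pure λ-terms we put
$$[\![x]\!]=\underline x,\qquad[\![MN]\!]=[\![M]\!]\cdot[\![N]\!],\qquad[\![\lambda x.M]\!]=\Lambda x.[\![M]\!].$$
Given a sequence $u=(u_0,u_1,\dots)$ of closed meanings, let $[u]$ be the assignment $[u_0/z_0,u_1/z_1,\dots]$. For a program $M$ we put $|M|=[\![M]\!][u]$. We write $T^u$ for the relation $|M|=|N|$ between programs.

The meaning $[\![M]\!]$ is unaffected by renaming bound variables. It depends only on the $z_n$ and on the free variables of $M$. Hence $|M|$ is closed when $M$ is a program.

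**Lemma 5 (Soundness).** *We have $[\![M[N/x]]\!]=[\![M]\!][[\![N]\!]/x]$. For every $u$, the relation $T^u$ is a λ-theory.*

*Proof.* The first claim follows by induction on $M$. We use Lemma 4(2) for variables and applications, noting that the assignment fixes the $z_n$, and Lemma 4(3) for abstractions. By Lemma 4(4), β-convertible terms then have the same meaning. Finally, Lemma 4(2) gives
$$|FM|=(|F|\cdot|M|)[u],\tag{1}$$
so $|M|=|N|$ implies $|FM|=|FN|$. ∎

## 3 Opacity of Pure Programs

We now show that certain programs are interpreted exactly as the reserved variables are. Put
$$U_n=\Omega\,(\lambda x_1\dots x_n.\Omega).$$

**Lemma 6 (Naming).** *We have $[\![\Omega]\!]=\{\Omega:o\}$ and $[\![U_n]\!]=\underline{z_n}$, and hence $|U_n|=u_n$. If $u_n=\Lambda x_1\dots\Lambda x_m.f$, then for all programs $P_1,\dots,P_m$,*
$$|U_nP_1\cdots P_m|=f[\,|P_1|/x_1,\dots,|P_m|/x_m].$$

*Proof.* Since $p$ is $\{p\}\to o$, the entry $x^px^p:o$ belongs to $[\![xx]\!]$. Thus $\omega:p$ belongs to $[\![\omega]\!]$, and $\Omega:o$ belongs to $[\![\Omega]\!]$. By (D), there is no other entry.

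It follows that $[\![\lambda x_1\dots x_n.\Omega]\!]=\{\Omega:\nu_n\}$. The entries of $[\![U_n]\!]$ are therefore $\mathsf d\,\Omega\,(\mathsf d\,\Omega\,z_n^\beta):\beta$, that is, $z_n^\beta:\beta$. The last claim follows by applying (1) and Lemma 4 to each argument in turn. All the intermediate meanings are closed, so $[u]$ leaves them unchanged. ∎

We may thus choose countably many meanings and give each of them a name in the pure calculus.

**Definition 7 (Rich sequence).** A sequence $u$ is *rich* if it contains each of the following countably many closed meanings:

- the *box* $\{\mathsf c_a:o\}$, for each $a\in A$;
- the *translation* $\Lambda x.\{\hat g\,x^o:o\}$, for each $g\in G$;
- the *test* $\Lambda x.\Lambda y.\{\mathsf d^n_{v,w}\,x^\beta\,y^\gamma:\gamma\mid\gamma\text{ a type}\}$, for each constant $\mathsf d^n_{v,w}$ and type $\beta$.

For rich $u$, we let $B_a$ be a program $U_n$ naming the box of $a$. We abbreviate $FB_{a_1}\cdots B_{a_m}$ by $FB_{\vec a}$.

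**Lemma 7 (Opacity).** *Let $u$ be rich and $T=T^u$.*

1. *The programs $B_a$ are pairwise distinct in $T$, and none is $T$-equal to $\Omega$. For each $g\in G$ there is a program $R_g$ such that $R_gB_a=_TB_{ga}$ for all $a$.*
2. *Let $F$ be a program such that $FB_{\vec a}=_TB_{a'}$ for some $\vec a\in A^m$ and $a'\in A$. Then there is an elementary $\pi$ such that $FB_{\vec b}=_TB_{\pi(\vec b)}$ for all $\vec b\in A^m$.*

*Proof.* The distinctness claims follow from confluence. For $R_g$ we take a name of the translation by $g$ and use Lemma 6.

For (2), let $f=[\![Fx_1\cdots x_m]\!][u]$. By Lemmas 4 and 5,
$$|FB_{\vec b}|=f[\{\mathsf c_{b_1}:o\}/x_1,\dots,\{\mathsf c_{b_m}:o\}/x_m].$$
By hypothesis, $f$ has an entry $t:o$ whose free variables are among $x^o_1,\dots,x^o_m$ and such that $t(\vec a)=\mathsf c_{a'}$. Take $\pi$ from Lemma 3. Then $\mathsf c_{\pi(\vec b)}:o$ belongs to $|FB_{\vec b}|$, and by (D) it is the only entry. ∎

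While the subscripts of the boxes cannot be inspected, any other difference between meanings can be.

**Lemma 8 (Separation).** *Let $u$ be rich. Suppose that $v:\beta$ belongs to $|M|$ and that $|N|$ has no entry $w:\beta$ with $w\approx v$. Then $T^u+(M=N)$ is inconsistent.*

*Proof.* Let $w$ be the justification of $\beta$ in $|N|$ if there is one, and let $w=\mathsf 0$ otherwise. In both cases $v\not\approx w$, so $\mathsf d^n_{v,w}$ exists for large $n$. Let $E$ name the test for this constant and $\beta$.

For every program $P$, Lemma 6 gives $|EMP|=|P|$, because $\mathsf d^n_{v,w}v=I$. It also gives $|ENP|=\emptyset$, because either $|N|$ has no entry of type $\beta$ or all the resulting justifications are null. Hence, in $T^u+(M=N)$, any two programs $P,Q$ satisfy
$$P=EMP=ENP=ENQ=EMQ=Q.\qquad∎$$

## 4 The Characterisation

We first choose $u$ so that every consistent equation reduces to an exchange of black boxes. We then determine all the consistent extensions of a suitable quotient of $T^u$.

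### 4.1 The Construction of the Sequence

**Definition 8 (Bounded meaning).** A *bound* is a pair $(G_0,A_0)$, where $G_0$ is a finite subgroup of $G$ and $A_0$ is a finite non-empty $G_0$-invariant subset of $A$. A term *respects* the bound if $\hat g$ occurs in it only for $g\in G_0$ and $\mathsf c_a$ only for $a\in A_0$. A meaning is *bounded* if there is one bound such that each of its justifications has a representative respecting it.

Reducts of a term that respects a bound also respect it. Since $G$ is locally finite, finitely many bounded meanings have a common bound. Boxes, translations and tests are bounded.

**Lemma 9 (Extension lemma).** *Let $u_0,\dots,u_{k-1}$ be bounded closed meanings, and let $M,N$ be programs. The list can be prolonged by finitely many bounded closed meanings so that, for every rich $u$ beginning with the longer list, one of the following holds:*

- *(a) $T^u+(M=N)$ is inconsistent;*
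- *(b) there are a program $F$, a number $m$ and $\vec a,\vec b\in A^m$ such that $M=_{T^u}FB_{\vec a}$ and $N=_{T^u}FB_{\vec b}$.*

*Proof.* Let $\varphi$ and $\psi$ result from applying $[u_0/z_0,\dots,u_{k-1}/z_{k-1}]$ to $[\![M]\!]$ and $[\![N]\!]$. They depend only on the $z_j$ with $j\geq k$. For every continuation $u$ of the list, $|M|=\varphi[u]$ and $|N|=\psi[u]$. The construction of $[\![M]\!]$ and $[\![N]\!]$ uses no constant other than $\mathsf d$, so $\varphi$ and $\psi$ have a common bound $(G_0,A_0)$.

Call entries $t:\beta\in\varphi$ and $t':\beta\in\psi$ *partners* if $t\approx t'$. Partners have the same free variables, so by (D) an entry has at most one partner.

*Case 1: some entry has no partner.* We secure (a). By symmetry, we may suppose that the entry is $t:\beta\in\varphi$. Let $X=\mathrm{FV}(t)$, and call $j$ the *index* of $z_j^\alpha$. Choose $k_1\geq k$ greater than all indices in $X$.

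Call $t'$ a *rival* if $t':\beta\in\psi$ and all free variables of $t'$ of index less than $k_1$ belong to $X$. If there are rivals, fix one of them, $t'$, and choose $k_2\geq k_1$ greater than the indices of all its free variables. Otherwise put $k_2=k_1$.

Choose $n$ such that $t$, and $t'$ if it was chosen, are of stage $n$. Let $\sigma$ map the elements of $X$ to distinct constants $\mathsf e^n_i$, and put
$$u_j=\{\sigma(z_j^\alpha):\alpha\mid z_j^\alpha\in X\}\qquad(k\leq j<k_2).$$
Since $X$ is coherent, these are meanings. They are closed and bounded.

Let $u$ be any rich continuation. By Lemma 2, $t\sigma:\beta$ belongs to $|M|$. Suppose that $w:\beta$ belongs to $|N|$. Then $w$ is a $[u]$-instance of some $t''$ with $t'':\beta\in\psi$. Each free variable of $t''$ of index less than $k_2$ must belong to $X$ and must be replaced according to $\sigma$. In particular $t''$ is a rival, so $t'$ was chosen.

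The set $\mathrm{FV}(t')\cup\mathrm{FV}(t'')$ is coherent, for the following reasons:

- its variables of index less than $k_1$ all belong to $X$;
- $t''$ has no free variable of index $j$ with $k_1\leq j<k_2$;
- $t'$ has no free variable of index at least $k_2$.

By (D), $t''=t'$. Thus all free variables of $t''$ have index less than $k_2$, and $w=t'\sigma$. Since $t:\beta$ has no partner, $t\not\approx t'$, and Lemma 2 gives $t\sigma\not\approx w$. Lemma 8 now yields (a).

*Case 2: every entry has a partner.* We secure (b). List all elements of $A_0\times A_0$ as $(a_1,b_1),\dots,(a_m,b_m)$.

Consider partners $t:\beta$ and $t':\beta$. Take representatives respecting the bound, and reducts $r\simeq r'$ of these representatives. At each position where $r$ has $\mathsf c_{a_i}$ and $r'$ has $\mathsf c_{b_i}$, write $x_i^o$ instead. We obtain a justification $s$ that becomes $r$ when each $x_i^o$ is replaced by $\mathsf c_{a_i}$, and becomes $r'$ when each $x_i^o$ is replaced by $\mathsf c_{b_i}$. It is not null, by Lemma 1(4), and its free variables form a coherent set.

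Choose one such $s$ for each pair of partners, and let $\chi$ be the set of the resulting entries $s:\beta$. It inherits (D) from $\varphi$. Since partnership is a bijection between $\varphi$ and $\psi$,
$$\chi[\{\mathsf c_{a_i}:o\}/x_i]_{i\leq m}=\varphi,\qquad\chi[\{\mathsf c_{b_i}:o\}/x_i]_{i\leq m}=\psi.\tag{2}$$

The meaning $\chi$ may depend on infinitely many reserved variables, whose values are still to be chosen. We pass all of them through one argument. Put $O=\lambda x.\Omega x$ and
$$q_j=\{y^{\{\nu_j\}\to\beta}\,\Omega:\beta\mid\beta\text{ a type}\}.$$
Each $q_j$ is a meaning, by Definition 2. The entries of $[\![O]\!]$ are
$$\lambda x^{\nu_j}.\,\mathsf d\,x^{\nu_j}z_j^\beta\;:\;\{\nu_j\}\to\beta,$$
for all $j$ and $\beta$. Hence $q_j[[\![O]\!]/y]=\underline{z_j}$, and so $q_j[\,|O|/y]=u_j$ for every $u$. We prolong the list by the single bounded closed meaning
$$u_k=\Lambda y.\Lambda x_1\dots\Lambda x_m.\bigl(\chi[q_0/z_0,q_1/z_1,\dots]\bigr).$$

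Let $u$ be any rich continuation, and let $F=U_kO$. By Lemma 6, Lemma 4(2) and equation (2),
$$|FB_{\vec a}|=\bigl(\chi[\{\mathsf c_{a_i}:o\}/x_i]_{i\leq m}\bigr)[u]=\varphi[u]=|M|.$$
In the same way, $|FB_{\vec b}|=|N|$. ∎

### 4.2 The Consistent Extensions

**Theorem 1 (Black boxes).** *Let a countable locally finite group $G$ act on a non-empty countable set $A$. There are a λ-theory $T_0$ and programs $B_a$, for $a\in A$, such that*
$$S\longmapsto\{(a,b)\mid B_a=_SB_b\}$$
*is an order isomorphism from $\mathrm{Ext}(T_0)$ onto $\mathrm{Con}(A)$. Every equation consistent with $T_0$ is equivalent over $T_0$ to a finite set of equations $B_a=B_b$.*

*Proof.* Enumerate all pairs of programs and all the meanings of Definition 7. Starting from the empty list, alternately apply Lemma 9 to the next pair and append the next meaning. The result is a rich sequence $u$ for which every pair of programs satisfies (a) or (b). Let $T=T^u$.

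Put $\ell(M)=a$ if $M=_TB_a$, and leave $\ell(M)$ undefined if there is no such $a$. For $\theta\in\mathrm{Con}(A)$, let $M=_{T_\theta}N$ mean the following:

> for every program $E$, the values $\ell(EM)$ and $\ell(EN)$ are either both undefined, or both defined and related by $\theta$.

This is an equivalence relation containing $T$. It is a λ-theory, because $E(FM)$ converts to $(\lambda x.E(Fx))M$. It is consistent, because it distinguishes $\Omega$ from each $B_a$. Moreover,
$$B_a=_{T_\theta}B_b\quad\text{if, and only if,}\quad a\mathrel\theta b.\tag{3}$$
For one direction take $E=I$. For the other use Lemma 7(2), since elementary maps preserve $\theta$. The map $\theta\mapsto T_\theta$ is monotone, and by (3) it is an order embedding.

Let $T_0$ be the theory associated with the equality relation on $A$. Every $T_\theta$ belongs to $\mathrm{Ext}(T_0)$. Conversely, take $S\in\mathrm{Ext}(T_0)$ and let $\theta=\{(a,b)\mid B_a=_SB_b\}$. By Lemma 7(1), $\theta\in\mathrm{Con}(A)$. We show that $S=T_\theta$.

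Suppose that $M=_SN$. Since $S$ is consistent and contains $T$, the pair satisfies (b), with some $F,\vec a,\vec b$. Given $E$, apply Lemma 7(2) to $\lambda\vec x.E(F\vec x)$. It shows that $\ell(EM)$ and $\ell(EN)$ are both defined or both undefined. If they are defined, they are related by $\theta$, because $EM=_SEN$. Hence $M=_{T_\theta}N$.

Suppose now that $M=_{T_\theta}N$. Since $T_\theta$ is consistent and contains $T$, we again have $M=_TFB_{\vec a}$ and $N=_TFB_{\vec b}$ for some $F,\vec a,\vec b$. Define
$$a'_i=\begin{cases}b_i&\text{if }a_i\mathrel\theta b_i,\\ a_i&\text{otherwise.}\end{cases}$$
Then $M=_SFB_{\vec a'}$. It suffices to show that $FB_{\vec a'}=_{T_0}FB_{\vec b}$.

Fix $E$. By Lemma 7(2), the map sending $\vec c\in A^m$ to $\ell(E(FB_{\vec c}))$ is either nowhere defined or an elementary map $\pi$. If it is nowhere defined or constant, there is nothing to prove. Otherwise $\pi(\vec c)=gc_i$ for some $g$ and $i$. From $M=_{T_\theta}N$ we get $ga_i\mathrel\theta gb_i$, and applying $g^{-1}$ gives $a_i\mathrel\theta b_i$. Thus $a'_i=b_i$ and $\pi(\vec a')=\pi(\vec b)$, as required. Hence $M=_SN$.

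For the last claim, take $S=T_0+(M=N)$. The argument just given derives $M=N$ from $T_0$ and those of the finitely many equations $B_{a_i}=B_{b_i}$ that hold in $S$. ∎

Recall that an element of a complete lattice is *compact* if, whenever it lies below a join, it lies below a finite subjoin. A lattice is *algebraic* if it is complete and each element is a join of compact elements. We use the following theorem of Repnitskiĭ and Tůma [7]: *every algebraic lattice with at most countably many compact elements is isomorphic to an interval in the subgroup lattice of a countable locally finite group.*

**Theorem 2 (Characterisation).** *A lattice is isomorphic to $\mathrm{Ext}(T)$ for some λ-theory $T$ if, and only if, it is algebraic and has at most countably many compact elements.*

*Proof.* Suppose that $\mathrm{Ext}(T)$ is a lattice. It is then directed, so its union $T^*$ is a λ-theory. This theory is consistent, because no member of $\mathrm{Ext}(T)$ identifies $\lambda xy.x$ with $\lambda xy.y$. Thus $\mathrm{Ext}(T)$ consists of all λ-theories between $T$ and $T^*$. These are the closed sets of a finitary closure operator on the countable set $T^*$. They therefore form an algebraic lattice with at most countably many compact elements.

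Conversely, let $L$ be such a lattice. By [7], $L$ is isomorphic to the lattice of subgroups $K$ with $H\leq K\leq G$, for some countable locally finite group $G$ and subgroup $H$. Here we have replaced the ambient group by the top of the interval. Let $G$ act on the set $A$ of left cosets of $H$. The invariant equivalence relations on $A$ are exactly the relations $\{(gH,g'H)\mid gK=g'K\}$ for these $K$, so $\mathrm{Con}(A)\cong L$. Theorem 1 completes the proof. ∎

**Corollary 1.** *Every finite lattice is isomorphic to some $\mathrm{Ext}(T)$. For each $n\geq1$, there is a λ-theory with exactly $n$ consistent extensions, itself included. There is also one with exactly $\aleph_0$.*

*Proof.* Finite lattices satisfy the condition of Theorem 2. So does the chain of natural numbers with a top element added. ∎

We also obtain theories with several maximal consistent extensions. Write $L^\top$ for $L$ with a new top element.

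**Corollary 2.** *Let $L_1,\dots,L_n$ be algebraic lattices with at most countably many compact elements. There is a λ-theory whose extensions, including the inconsistent one, form a lattice isomorphic to $L_1^\top\times\dots\times L_n^\top$.*

*Proof.* The construction in Theorem 1 can start from any bounded closed $u_0$. Starting from $u_0=[\![\lambda x_1\dots x_n.x_i]\!]$, we obtain a theory $T_i$ with $\mathrm{Ext}(T_i)\cong L_i$ and $U_0M_1\cdots M_n=_{T_i}M_i$ for all programs $M_1,\dots,M_n$. Let $T=\bigcap_iT_i$. Write $J_i(M)$ for $U_0I\cdots M\cdots I$, with $n$ arguments and $M$ in place $i$.

For a λ-theory $S\supseteq T$, let $M=_{S_i}N$ mean $J_i(M)=_SJ_i(N)$. This is a λ-theory containing $T_i$, because $J_i(FM)=_TJ_i(F\,J_i(M))$. Since $M=_TU_0J_1(M)\cdots J_n(M)$, we have $S=\bigcap_iS_i$. Conversely, if $S=\bigcap_iS'_i$ for λ-theories $S_i'\supseteq T_i$, then $S_i=S_i'$. Thus $S\mapsto(S_1,\dots,S_n)$ and intersection are mutually inverse monotone maps. ∎

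## 5 Towards a Theory of Knowledge of Opaque Programs

Before returning to epistemic logic, let us place the results and their ingredients in the literature.

### 5.1 Related work: the lattice of λ-theories

Visser [8] studied the extensions of recursively enumerable λ-theories and showed that every countable partial order embeds among the λ-theories. Salibra [9] proved that the lattice of λ-theories is not modular. Lusin and Salibra [10] proved that each non-trivial lattice identity fails in it once finitely many constants are added; Theorem 2 implies that the constants are not needed.

The closest results concern the set of all extensions of a theory. Berline and Salibra [11] found a finitely axiomatised theory whose extensions form a distributive lattice. Manzonetto and Salibra [2] realised each finite Boolean lattice as the lattice of all extensions of a theory. This is the case of Corollary 2 in which every $L_i$ has one element. For first-order equational theories, Pigozzi and Tardos [12] represented the lattices $L^\top$ with $L$ algebraic. There the signature can be chosen to suit $L$, whereas here the language is fixed and every operation has a fixed point.

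Several ingredients of our proof have a history. The use of self-referential types to prescribe the meaning of $\Omega$ is due to Baeten and Boerboom [13]. It was extended to sequences of terms in [11] and studied in stable models by Kerth [14]. Intersection type derivations are read as terms with one variable for each assumption in [15]. The constants $\mathsf d^n_{v,w}$ are δ-rules in the style of Church and Mitschke [4, Section 15.3]. The definition of $T_\theta$ adapts the method of Pálfy and Pudlák [16] for extending a congruence from a subset of an algebra. What we add is the model of Section 2, in which a failed justification removes its entry, and the alternative of Lemma 9.

### 5.2 Formalising what is left to learn

In Genco's models [1], each state interprets the identity predicate $\doteq$ by an equivalence relation. The formula $\mathrm K_{\mathsf a}C$ holds when $C$ holds at all states accessible to the agent $\mathsf a$, and accessibility is reflexive. Trust with respect to $C$ is analysed as $\mathrm K_{\mathsf a}\,j{:}C$ for some justification term $j$.

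Call such a model *computational* if, at each state, the true identities between programs form a consistent λ-theory. This is an additional requirement, since identity in [1] need not respect application. Let $\mathrm{Kn}_{\mathsf a}(w)$ be the set of pairs of programs $(M,N)$ such that $\mathrm K_{\mathsf a}\,M\doteq N$ holds at $w$.

**Corollary 3.** *Let $L$ be an algebraic lattice with at most countably many compact elements. There is a set $\Sigma$ of identities between programs with the following property. As $w$ ranges over the states of computational models at which $\mathsf a$ knows all of $\Sigma$, the sets $\mathrm{Kn}_{\mathsf a}(w)$, ordered by inclusion, form a lattice isomorphic to $L$.*

*Proof.* Take $T$ with $\mathrm{Ext}(T)\cong L$, and let $\Sigma$ consist of its equations. Each set $\mathrm{Kn}_{\mathsf a}(w)$ in question is the intersection of a non-empty family of members of $\mathrm{Ext}(T)$, so it belongs to $\mathrm{Ext}(T)$.

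Conversely, given $S\in\mathrm{Ext}(T)$, take a model with one state $w$ in which every term denotes itself. Interpret $\doteq$ by the union of $S$ and equality, leave the other predicates empty, and let every term be admissible evidence for every formula. This model is computational, and $\mathrm{Kn}_{\mathsf a}(w)=S$. ∎

In these one-state models, the identities that the agent trusts are exactly those that she knows.

**Example 1.** An auditor examines three services $B_1,B_2,B_3$ and knows the theory $T_0$ of Theorem 1 for the trivial group. She can be in exactly five states of knowledge about program identity. She knows no identity between distinct services, or exactly one of the three possible ones, or all of them. Any equation between programs, however complicated, either contradicts $T_0$ or amounts to one of these five states. Thus closed pure programs realise the freedom that identity between names has in [1], and no further question of identity is left open.

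The results have two limits. First, our theories cannot be listed effectively. Visser [8] proved that every consistent recursively enumerable λ-theory $T$ admits a program $U$ such that $T+(U=P)$ is consistent for all programs $P$. Taking $\lambda xy.x$ and $\lambda xy.y$ for $P$ shows that $\mathrm{Ext}(T)$ is then not a lattice.

Second, we have not classified the ordered sets $\mathrm{Ext}(T)$ that are not lattices. Corollary 2 gives many of them, but they are subject to further laws [10]. We also leave open whether Theorem 2 holds for theories that never identify a solvable term with an unsolvable one.

## Appendix

**Proof of Lemma 1.** We prove the four claims together by induction on stages. Call the rules for constants δ-rules. The argument of a redex $\mathsf d^m_{v,w}t$ belongs to an earlier stage, at which all the claims are available. In particular, at most one of the two rules applies to it. The same rule still applies after $t$ is reduced or replaced by some $t'\simeq t$.

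(1) A β-step erases no subterm, since abstractions are not vacuous. A δ-step replaces a closed term by a closed term. Hence free variables are preserved, and reducts of justifications are justifications. Since δ-redexes are closed, substitution preserves them. The claim about $\simeq$ is clear for β-redexes and for $\hat g\,\mathsf c_a$, and it was observed above for the remaining redexes.

(2) Two distinct δ-redexes are disjoint, or one lies in the argument of the other. In the second case, contracting the outer one gives the same result before and after contracting the inner one. So the reflexive closure of δ-reduction has the diamond property, and δ-reduction is confluent.

Now suppose that $t$ gives $t_1$ by a β-step and $t_2$ by a δ-step. We claim that $t_1$ and $t_2$ have a common reduct, reached from $t_1$ by δ-steps and from $t_2$ by at most one β-step. This is clear for disjoint redexes. If the β-redex lies in the argument of the δ-redex, then $t_1$ gives $t_2$ by one δ-step. If the δ-redex lies in the body or the argument of the β-redex, then it is copied unchanged, since it is closed. We contract its copies in $t_1$ and the β-redex in $t_2$.

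Hence β-reduction and δ-reduction commute. Since β-reduction is confluent, so is their union, by the Hindley–Rosen lemma [4, Section 3.3].

(3) Similarity is reflexive and symmetric, and it contains conversion by (2). For transitivity, suppose that $t\mapsto^*r$, that $t'\mapsto^*r'$ and $t'\mapsto^*s'$, and that $t''\mapsto^*s$, with $r\simeq r'$ and $s'\simeq s$. Join $r'$ and $s'$ by confluence, and copy these two reductions on $r$ and $s$ using (1). The results are related by $\simeq$. Similar terms have the same free variables by (1).

If a term contains $\mathsf 0$, so do all its reducts. The only step that could remove the last occurrence is $\mathsf d^m_{v,w}t\mapsto I$. But there $t\approx v$, so by the inductive hypothesis $t$ is not null and does not contain $\mathsf 0$. By confluence, nullity is therefore invariant under conversion. It is invariant under $\simeq$ by (1), and hence under $\approx$.

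(4) Reduction is closed under substitution and contexts. ∎

**Proof of Lemma 4.** We begin with an observation.

> (∗) Let $t\sigma$ and $t'\sigma'$ be $\rho$-instances such that $\mathrm{FV}(t\sigma)\cup\mathrm{FV}(t'\sigma')$ is coherent. Then $\mathrm{FV}(t)\cup\mathrm{FV}(t')$ is coherent, and $\sigma,\sigma'$ agree on $\mathrm{FV}(t)\cap\mathrm{FV}(t')$.

Indeed, the given coherent set contains the free variables of all the substituted terms. It suffices to apply (D) to each $\rho(x)$.

(1) The claim for $\underline x$ is immediate. The justifications in $\mathrm{Ap}$ are normal, do not contain $\mathsf 0$ and have coherent sets of free variables. For two entries of the first form, (D) follows from the compatibility clause of Definition 2. Entries of different forms never have jointly coherent variables, since $o\not\sim(\Gamma\to\beta)$. Two entries of the second form with jointly coherent variables have the same $n$, since the $\nu_n$ are incompatible. Their variables $z_n^\beta$ and $z_n^{\beta'}$ then give (D).

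Consider entries $t\sigma:\beta$ and $t'\sigma':\beta'$ of $f\rho$ with jointly coherent variables. By (∗) and (D), $\beta\sim\beta'$. If $\beta=\beta'$, then $t=t'$, and (∗) gives $t\sigma=t'\sigma'$.

An abstraction is null only if its body is, so the justifications in $\Lambda x.f$ are admissible. Consider two of its entries with jointly coherent variables, of types $\Gamma\to\beta$ and $\Gamma'\to\beta'$, arising from $t:\beta$ and $t':\beta'$. If $\Gamma\cup\Gamma'$ is not a clique, the two types are compatible and distinct. If it is a clique, then $\mathrm{FV}(t)\cup\mathrm{FV}(t')$ is coherent, so $\beta\sim\beta'$. If moreover $\beta=\beta'$, then $t=t'$, so $\Gamma=\Gamma'$ and the entries coincide.

(2) The first equation is immediate. Take an entry $t\sigma\tau:\beta$ of $(f\rho)\rho'$. For each $x^\alpha\in\mathrm{FV}(t)$, the term $\sigma(x^\alpha)\tau$ occurs in $t\sigma\tau$ with its free variables free. It is therefore admissible, by Lemma 1(4), and $\sigma(x^\alpha)\tau:\alpha$ belongs to $\rho(x)\rho'$. So the entry belongs to $f(\rho\rho')$.

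Conversely, an entry of $f(\rho\rho')$ arises from some $t:\beta\in f$ by replacing each $x^\alpha$ with a $\rho'$-instance $s_{x,\alpha}\tau_{x,\alpha}$, where $s_{x,\alpha}:\alpha\in\rho(x)$. By (∗), the substitutions $\tau_{x,\alpha}$ have a common extension $\tau$, and the free variables of the terms $s_{x,\alpha}$ are jointly coherent. Put $\sigma(x^\alpha)=s_{x,\alpha}$. The justification of the entry is $t\sigma\tau$, so $t\sigma$ is not null. Hence $t\sigma:\beta\in f\rho$, and the entry belongs to $(f\rho)\rho'$.

(3) Under the hypotheses, a $\rho$-instance $t\sigma$ has the same free variables of the form $x^\alpha$ as $t$. Abstracting them commutes with $\sigma$. Their types form a clique when $t:\beta\in f$, so the abstracted term is admissible exactly when $t\sigma$ is.

(4) The meaning $\Lambda x.f$ has no entry of type $o$, so only the first form of entry in $\mathrm{Ap}$ contributes. The entries of $(\Lambda x.f)\cdot h$ are thus those of the form
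$$(\lambda x^{\alpha_1}\dots x^{\alpha_k}.t)\,s_1\cdots s_k:\beta$$
whose justification is admissible. Here $t:\beta\in f$, the $x^{\alpha_i}$ are all the free variables of $t$ of the form $x^\alpha$, and $s_i:\alpha_i\in h$. After β-conversion, these are exactly the entries of $f[h/x]$. ∎
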